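# THE NUMBER OF ROTATIONS IN THE GOLDFARB–IDNANI UPDATES IS OPTIMAL WITHIN A CONSTANT FACTOR FOR GENERIC DATA

Claude

*Autonomous unpublished manuscript*

The dual method of Goldfarb and Idnani revises an $n\times n$ matrix $J$ by a sweep of Givens rotations at each change of the active set. We ask whether other transformations, chosen with knowledge of the whole run, could be much cheaper. Arithmetic is exact, $J$ must be up to date after every change, and rotations with nothing to annihilate are omitted. Apart from a start-up term, the number of rotations is shown to equal the number of crossings in two families of time intervals that do not depend on the Hessian. For all data it is the least possible among schemes that rotate adjacent columns. For every Hessian and almost every constraint matrix it is, on every sequence of active sets, at most 32 times the number of real parameters in any sequence of orthogonal updates from the same starting matrix. For every constraint matrix and almost every Hessian the same holds up to an additive term $\frac12n(n-1)$. An example shows that 32 cannot be replaced by any number less than $\frac43$.

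*Key words*: Quadratic Programming, Active Set Methods, QR Updating, Givens Rotations, Lower Bounds, Instance Optimality.

## 1. Introduction

Consider the quadratic program

$$\text{minimize}\quad a^{\mathrm T}x+\tfrac12x^{\mathrm T}Gx, \tag{1.1a}$$

$$\text{subject to}\quad C^{\mathrm T}x\ge b, \tag{1.1b}$$

in which $G=LL^{\mathrm T}$ is a positive definite matrix of order $n$ with Cholesky factor $L$, and $C$ has columns $n_1,\dots,n_m$. The dual method of Goldfarb and Idnani [12] solves (1.1) by adding and dropping one constraint at a time. It carries a matrix $J$, initially $L^{-\mathrm T}$, whose columns are $G$-orthonormal and whose trailing columns span the null space of the active normals. After each change, $J$ is restored by Givens rotations as in the updating of QR factorizations [7, 11, 13]. A rotation costs $O(n)$ operations, and one change may need $n-1$ of them.

Many matrices $J$ suit a given active set, and the choice does not affect the iterates (see Schmelzer and Stoll [16]). It does affect the cost of later updates. A scheme that knew which constraints were going to leave and return could prepare for them, rotating in arbitrary planes and making one rotation serve several later changes. How much could such a scheme save?

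We show that for generic data it can save at most a constant factor. For every $G$ and almost every $C$, and for every sequence of active sets, the sweeps of [12] contain at most 32 times as many rotations as any other way of keeping $J$ up to date from the same start. We work in exact arithmetic and omit from the sweeps the rotations that have nothing to annihilate. The competing scheme may use Householder matrices or any other orthogonal transformations, and pays only for the real parameters in them. The comparison is made on each sequence separately, so it covers every run of the dual method, whatever $a$, $b$ and the selection rule may be. Structured constraints, such as bounds, are covered for almost every $G$ at the price of an additive term $\frac12n(n-1)$. For $G=I$ the first result says that ordinary QR updating is optimal within a constant factor for almost every matrix and every sequence of column insertions and deletions.

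The earlier lower bounds for orthogonal transformations that are known to us concern a single factorization or transform. They include the dimension count of Demmel, Grigori, Hoemmen and Langou [8] for QR algorithms, the bounds of Cosnard and Robert [6] for parallel Givens elimination, and the entropy bound of Ailon [2] for the Fourier transform. For dynamic problems of linear algebra, Frandsen, Hansen and Miltersen [10] give worst-case lower bounds, and van den Brand, Nanongkai and Saranurak [3] give conditional ones. These hold in broader models of computation than ours, but do not estimate the cost of an individual sequence. A single dimension count cannot do so either. The data contain only $O(n^2+mn)$ numbers, while the same normals may enter and leave many times, and on many time scales at once.

Several of our tools are borrowed. Counting parameters by transcendence degree is classical [4, Chapter 5]. The decomposition of a sequence of subspaces into intervals is the zigzag barcode of Carlsson and de Silva [5]. Summing lower bounds over a binary tree of time windows is the method of Pătraşcu and Demaine [14], and has a forerunner in Wilber [19]. Our result on adjacent rotations combines the gate property of Tits buildings [1] with the potential function of Sleator and Tarjan [17]. What we add is the identification of rotations with crossings of intervals, a tree that resolves a fixed fraction of the crossings, and a proof that each resolved crossing costs a parameter.

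Section 2 defines updating schemes and their cost. In Section 3 we count the rotations of the standard scheme and prove that no scheme using adjacent rotations makes fewer. Section 4 contains the lower bound, and Section 5 derives the main theorem from it. Other updating methods are considered in Section 6, and the limits of the results in Section 7. An appendix gives an example in which foresight does help.

## 2. Updating schemes and preliminaries

An *active set sequence* is a sequence $A_0=\emptyset,A_1,\dots,A_T$ of subsets of $\{1,\dots,m\}$ in which each set indexes linearly independent normals and differs from its predecessor in one element. The passage from $A_{t-1}$ to $A_t$ is *step* $t$. We put

$$q_t=|A_t|,\qquad V_t=\operatorname{span}\{n_i\mid i\in A_t\},\qquad W_t=V_t^{\perp}, \tag{2.1}$$

where $\perp$ refers to the ordinary inner product. These subspaces do not involve $G$.

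A square matrix $J$ is *admissible* at time $t$ if $J^{\mathrm T}GJ=I$ and its last $n-q_t$ columns span $W_t$. Given $J_0$ with $J_0^{\mathrm T}GJ_0=I$, an *updating scheme* is a sequence

$$J_t=J_{t-1}Z_t,\qquad t=1,\dots,T, \tag{2.2}$$

with $J_t$ admissible at time $t$. The matrices $Z_t$ are necessarily orthogonal. They may depend in any way on the data and on the entire active set sequence, and no triangular factor need be maintained.

For a real matrix $Z$, let $\operatorname{par}(Z)$ be the transcendence degree over $\mathbb Q$ of the field generated by its elements. The *cost* of the scheme (2.2) is $\sum_t\operatorname{par}(Z_t)$. By a *rotation* we mean any orthogonal transformation of two columns. A rotation has $\operatorname{par}\le1$, a Householder matrix acting on $k$ columns has $\operatorname{par}\le k-1$, and permutations and changes of sign have $\operatorname{par}=0$. Also $\operatorname{par}(ZZ')\le\operatorname{par}(Z)+\operatorname{par}(Z')$. A lower bound on the cost is therefore a lower bound on the number of rotations, in whatever planes they are made.

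The scheme of [12, Section 4] keeps the $q$ active normals in a matrix $N$, in their order of entry, and keeps $J^{\mathrm T}N$ upper triangular.

**Standard scheme:**

*Adding constraint $p$*: Compute $d=J^{\mathrm T}n_p$, and let $k>q$ be the index of its last nonzero component. For $j=k-1,\dots,q+1$, rotate columns $j$ and $j+1$ of $J$ so as to annihilate component $j+1$ of $J^{\mathrm T}n_p$. Append $n_p$ to $N$.

*Dropping the $l$th active constraint*: Delete column $l$ of $N$. For $j=l,\dots,q-1$, rotate columns $j$ and $j+1$ of $J$ so as to annihilate element $(j+1,j)$ of $J^{\mathrm T}N$.

In [12] the first sweep is written as starting at $j=n-1$. The rotations with $j\ge k$ have nothing to annihilate, and we have omitted them. Thus step $t$ uses $\rho_t=k-q-1$ or $\rho_t=q-l$ rotations. We write $\rho=\sum_t\rho_t$.

The *flag* of $J$ is the chain of subspaces $F_0\subset F_1\subset\dots\subset F_n$ in which $F_j$ is spanned by the first $j$ columns of $GJ=J^{-\mathrm T}$. Equivalently, $F_j^\perp$ is spanned by the last $n-j$ columns of $J$. Admissibility at time $t$ means that $F_{q_t}=V_t$. A rotation of columns $j$ and $j+1$ can change only $F_j$.

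**Properties.** Let step $t$ of the standard scheme change the flag $F$ to $F'$. For an addition,

$$F'_j=F_{j-1}+\operatorname{span}\{n_p\}\quad(q<j\le k),\qquad F'_j=F_j\quad\text{otherwise}, \tag{2.3}$$

and for a drop,

$$F'_j=F_{j+1}\cap V_t\quad(l\le j<q),\qquad F'_j=F_j\quad\text{otherwise}. \tag{2.4}$$

To verify (2.3), consider the moment just after columns $j$ and $j+1$ have been rotated. The $j$th subspace then contains $n_p$ and the still unchanged subspace $F_{j-1}$, and the remaining rotations do not alter it. Formula (2.4) holds because, for $j\le q$, $F_j$ is spanned by the first $j$ columns of $N$, and similarly after the step.

## 3. The rotations made by the standard scheme

Let $X=(X_0,\dots,X_T)$ be a sequence of subspaces of $\mathbb R^n$ such that, of any two consecutive ones, one is a hyperplane in the other. Both $V$ and $W$ are of this kind.

**Definition 1.** A *barcode* of $X$ is a finite family of *bars* $\gamma$, each having a vector $v_\gamma$, an integer birth time $\gamma^-$ and an integer death time $\gamma^+$, with $0\le\gamma^-<\gamma^+\le T+1$. The bar is *alive* at time $t$ if $\gamma^-\le t<\gamma^+$. We require that the vectors of the bars alive at time $t$ form a basis of $X_t$, and that each of $1,\dots,T$ occur exactly once among the birth and death times. A *crossing*, written $\alpha\to\beta$, is a pair of bars with

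$$\alpha^-<\beta^-<\alpha^+<\beta^+. \tag{3.1}$$

Put $X[s,t]=X_s\cap X_{s+1}\cap\dots\cap X_t$. Each step adds one vector to the current basis or removes one from it, so induction on $t$ gives

$$X[s,t]=\operatorname{span}\{v_\gamma\mid\gamma^-\le s,\ t<\gamma^+\}. \tag{3.2}$$

The dimensions of these intersections determine the number of bars with each pair of birth and death times. Hence the number of crossings depends only on $X$. We denote it by $\kappa(X)$.

To account for the starting matrix, let $W_{-j}$ be the span of the last $n-j$ columns of $J_0$, and let $\overline W=(W_{-n},\dots,W_0,\dots,W_T)$. Definition 1 applies to $\overline W$ after a shift of the time axis.

**Lemma 1.** *The sequences $V$, $W$ and $\overline W$ have barcodes. The standard scheme makes $\kappa(V)$ rotations in its drops and $\kappa(\overline W)$ rotations in its additions. Moreover,*

$$\kappa(W)\le\kappa(\overline W)\le\kappa(W)+\tfrac12n(n-1). \tag{3.3}$$

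**Proof.** For $V$, take one bar for each maximal period during which a constraint is active, with the normal of that constraint as its vector. When the bar $\alpha$ in column $l$ of $N$ dies, the bars $\beta$ with $\alpha\to\beta$ are those in columns $l+1,\dots,q$. There are $q-l$ of them, as required.

For $\overline W$ we construct the barcode step by step. We keep the vectors of the living bars in a list $w_{q+1},\dots,w_n$, youngest first, such that

$$F_j^\perp=\operatorname{span}\{w_{j+1},\dots,w_n\},\qquad q\le j\le n. \tag{3.4}$$

At time 0, $w_j$ is column $j$ of $J_0$ and has birth time $1-j$. At a drop, a new bar with any vector in $W_t\setminus W_{t-1}$ is put at the front of the list. By (2.4), this preserves (3.4).

At an addition, $n_p\in F_k\setminus F_{k-1}$. Hence $n_p^{\mathrm T}w_k\ne0$, and $n_p^{\mathrm T}w_j=0$ for $j>k$. For $q<j<k$ make the replacement

$$w_j\leftarrow w_j-\frac{n_p^{\mathrm T}w_j}{n_p^{\mathrm T}w_k}\,w_k$$

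throughout the life of the bar concerned. The bar of $w_k$ is older, so it has been alive whenever that of $w_j$ has, and the bases at earlier times remain bases. Now let the bar of $w_k$ die. By (2.3) the shortened list satisfies (3.4) for the new flag. The crossings $\alpha\to\beta$ in which $\alpha$ is the dying bar correspond to $w_{q+1},\dots,w_{k-1}$, so there are $k-q-1$ of them.

Finally, changing all negative birth times to 0 gives a barcode of $W$. The only crossings lost are those between two of the $n$ initial bars. This proves (3.3). ∎

If all $m$ normals are linearly independent, a dual basis shows that the bars of $W$ are the periods during which the constraints are inactive, together with $n-m$ permanent bars. Apart from the start-up term, the scheme then makes one rotation for every two periods of the same kind, both active or both inactive, that overlap without being nested.

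Each of these rotations moves a direction that must lie in $V_t$ past one that need not. This suggests that none of them is wasted if only neighbouring columns may be combined.

**Theorem 1.** *Let $G$, $C$, $J_0$ and the active set sequence be arbitrary. An updating scheme that uses only rotations of adjacent columns and changes of sign makes at least $\rho$ rotations.*

**Proof.** We use the following standard form of the Bruhat decomposition [1]. For any two complete flags $F$ and $\hat F$ there are a basis $u_1,\dots,u_n$ and a permutation $\sigma$ such that

$$F_j=\operatorname{span}\{u_1,\dots,u_j\},\qquad \hat F_j=\operatorname{span}\{u_{\sigma(1)},\dots,u_{\sigma(j)}\}.$$

The set $\{\sigma(1),\dots,\sigma(j)\}$ is determined by the numbers $\dim(F_i\cap\hat F_j)$, $0\le i\le n$. Thus $\sigma$ is unique, and changing one subspace of $\hat F$ changes $\sigma$ by at most an adjacent transposition. Let $\delta(F,\hat F)$ be the number of inversions of $\sigma$.

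Let $F^t$ and $\hat F^t$ be the flags of the standard scheme and of the other scheme at time $t$. If the latter makes $\hat\rho_t$ rotations in step $t$, then

$$\delta(F^{t-1},\hat F^t)\le\delta(F^{t-1},\hat F^{t-1})+\hat\rho_t. \tag{3.5}$$

Choose a basis as above for $F^{t-1}$ and $\hat F^t$. Since $V_t$ belongs to $\hat F^t$, it is spanned by some of the basis vectors. These must be $u_1,\dots,u_q,u_k$ at an addition, and $u_1,\dots,u_q$ without $u_l$ at a drop. By (2.3) and (2.4), $F^t$ is obtained by moving $u_k$ to position $q+1$, or $u_l$ to position $q$.

This move reverses $\rho_t$ pairs. Each pair consists of one vector in $V_t$ and one outside it, and the former now comes first, as it does in $\hat F^t$. Therefore

$$\delta(F^t,\hat F^t)=\delta(F^{t-1},\hat F^t)-\rho_t. \tag{3.6}$$

Since $F^0=\hat F^0$, summing (3.5) and (3.6) over $t$ gives $0\le\sum_t\hat\rho_t-\rho$. ∎

The argument does not extend to arbitrary planes, since one rotation can then change every proper nonzero subspace of the flag. The appendix shows that the conclusion also fails.

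## 4. A lower bound for sequences of orthonormal bases

In this section $X$ is a sequence with a barcode, and $\mathbb F$ is a subfield of $\mathbb R$ such that every $X_t$ has a basis in $\mathbb F^n$. We may assume that all $v_\gamma\in\mathbb F^n$. Indeed, $v_\gamma$ can be replaced by any sufficiently close vector of $X[\gamma^-,\gamma^+-1]$, and the vectors of $\mathbb F^n$ are dense in that subspace.

A symmetric matrix is *generic over* $\mathbb F$ if its elements on and above the diagonal are algebraically independent over $\mathbb F$. Let $M$ be positive definite and generic over $\mathbb F$. Throughout the section, lengths, projections and Gram matrices of vectors in $\mathbb R^n$ refer to $\langle x,y\rangle=x^{\mathrm T}My$. Let the columns of $U_t$ be an arbitrary orthonormal basis of $X_t$, and put

$$Y_t=U_{t-1}^{\mathrm T}MU_t. \tag{4.1}$$

We shall bound $\sum_t\operatorname{par}(Y_t)$ from below by cutting the time axis recursively. The matrices $Y_t$ of a window of time determine certain angles. At each cut we count the angles that are independent of those already found in the two halves.

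**Definition 2.** A *window tree* is obtained from the window $[0,T]$ by repeatedly dividing a window $[s,t]$ into $[s,c]$ and $[c,t]$, at an integer *cut* $c$ with $s<c<t$, until all undivided windows have length one. The crossing $\alpha\to\beta$ is *resolved* in the window $[s,t]$ with cut $c$ if

$$\alpha^-\le s<\beta^-\le c<\alpha^+\le t<\beta^+. \tag{4.2}$$

The tree has to be fitted to the barcode. We use the Cartesian tree [18] of a random height function.

**Lemma 2.** *Some window tree resolves at least $\kappa(X)/16$ crossings.*

**Proof.** Assume that $\kappa=\kappa(X)>0$. Give the bars independent labels $\xi_\gamma$, uniform on $[0,1]$, and give weight $2^{-i}$ to the bar with the $i$th smallest label. A bar then outweighs all bars with larger labels together. Let $h(t)$ be the total weight of the bars alive at time $t$. Cut each window at an interior time where $h$ is least.

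Fix a crossing $\alpha\to\beta$, and let $\mathcal I=\{\beta^-,\dots,\alpha^+-1\}$ be the set of times at which both bars are alive. Define

$$\mathcal U_1=\{\gamma\mid\alpha\to\gamma,\ \gamma^-\le\beta^-\},\qquad \mathcal D_1=\{\gamma\mid\gamma\to\alpha\},$$

$$\mathcal U_2=\{\gamma\mid\gamma\to\beta,\ \gamma^+\ge\alpha^+\},\qquad \mathcal D_2=\{\gamma\mid\beta\to\gamma\}.$$

Note that $\beta\in\mathcal U_1$ and $\alpha\in\mathcal U_2$. Let $E_i$ be the event that the smallest label in $\mathcal U_i\cup\mathcal D_i$ belongs to $\mathcal U_i$. We claim that the crossing is resolved if $E_1$ and $E_2$ both occur.

The set $\mathcal I$ lies in the interior of $[0,T]$. If it lies in the interior of a window and does not contain the cut, it lies in the interior of one of the two halves. Descending the tree, we therefore reach a window $[s,t]$ with cut $c\in\mathcal I$ and $s<\beta^-\le c<\alpha^+\le t$.

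Suppose that $\alpha^->s$. Then $\alpha^-$ is an interior time of this window, and $\alpha$ is the only bar born at that time. Every bar alive at $\alpha^-$ but not at $c$ thus belongs to $\mathcal D_1$. Every bar of $\mathcal U_1$ is alive at $c$ but not at $\alpha^-$. So $E_1$ gives $h(\alpha^-)<h(c)$, contrary to the choice of $c$.

Suppose next that $\beta^+\le t$. Then $\beta^+-1$ is an interior time, and $\beta$ is the only bar that dies at $\beta^+$. Every bar alive at $\beta^+-1$ but not at $c$ belongs to $\mathcal D_2$. Every bar of $\mathcal U_2$ is alive at $c$ but not at $\beta^+-1$. So $E_2$ gives the same contradiction. This establishes (4.2) and the claim.

The bars of $\mathcal U_1\cup\mathcal U_2$ are alive throughout $\mathcal I$ and those of $\mathcal D_1\cup\mathcal D_2$ are not, so these two sets are disjoint. Both events are increasing in the variables $-\xi_\gamma$ on the first set and $\xi_\gamma$ on the second. By Harris's inequality, two increasing events of independent real random variables are nonnegatively correlated (see [9]). The crossing is therefore resolved with probability at least

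$$\theta_{\alpha\beta}=\frac{|\mathcal U_1|}{|\mathcal U_1|+\lambda_\alpha}\cdot\frac{|\mathcal U_2|}{|\mathcal U_2|+\mu_\beta}, \tag{4.3}$$

where $\lambda_\gamma$ and $\mu_\gamma$ are the numbers of crossings of the forms $\cdot\to\gamma$ and $\gamma\to\cdot$, respectively.

For fixed $\alpha$, the bars $\beta$ with $\alpha\to\beta$ have distinct birth times, so $|\mathcal U_1|$ takes each of the values $1,\dots,\mu_\alpha$ once. The product of the corresponding first factors in (4.3) is

$$\prod_{i=1}^{\mu_\alpha}\frac{i}{i+\lambda_\alpha}=\binom{\lambda_\alpha+\mu_\alpha}{\mu_\alpha}^{-1}\ge2^{-\lambda_\alpha-\mu_\alpha}.$$

Likewise, for fixed $\beta$ the product of the second factors is at least $2^{-\lambda_\beta-\mu_\beta}$. Since $\sum_\gamma(\lambda_\gamma+\mu_\gamma)=2\kappa$, the product of all $\kappa$ numbers $\theta_{\alpha\beta}$ is at least $2^{-4\kappa}$. By the arithmetic–geometric mean inequality their sum is at least $\kappa/16$. The expected number of resolved crossings is at least this sum. ∎

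Fix a window tree. We next attach a number to each resolved crossing. For a window $\nu=[s,t]$ with cut $c$, let $\mathcal B$ be the set of bars alive at $c$, and put

$$\mathcal P=\{\gamma\in\mathcal B\mid\gamma^-\le s\},\qquad \mathcal S=\{\gamma\in\mathcal B\mid\gamma^+>t\}.$$

The crossings resolved in $\nu$ are exactly the pairs with $\alpha\in\mathcal P\setminus\mathcal S$ and $\beta\in\mathcal S\setminus\mathcal P$.

Let $\{v^*_\gamma\mid\gamma\in\mathcal B\}$ be the basis of $X_c$ dual to $\{v_\gamma\mid\gamma\in\mathcal B\}$. Its Gram matrix $\Gamma$ is the inverse of the Gram matrix of the $v_\gamma$. For a resolved crossing, define

- $y_\beta$ to be $v^*_\beta$ minus its projection on $\operatorname{span}\{v^*_\gamma\mid\gamma\in\mathcal B,\ \gamma^->\beta^-\}$;
- $z_\alpha$ to be $v^*_\alpha$ minus its projection on $\operatorname{span}\{v^*_\gamma\mid\gamma\in\mathcal B,\ \gamma^+<\alpha^+\}$.

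The *invariant* of the crossing is the squared cosine

$$\varphi_{\alpha\beta}=\frac{\langle y_\beta,z_\alpha\rangle^2}{\langle y_\beta,y_\beta\rangle\langle z_\alpha,z_\alpha\rangle}. \tag{4.4}$$

For any window $\nu=[s,t]$ of the tree, let $\mathbb K_\nu$ be the field generated over $\mathbb F$ by the elements of $Y_{s+1},\dots,Y_t$.

**Lemma 3.** *The invariants of the crossings resolved in $\nu$ belong to $\mathbb K_\nu$. They are algebraically independent over the field generated by $\mathbb F$ and the invariants of all crossings resolved in proper descendants of $\nu$.*

**Proof.** Let $s\le\tau\le c$ and $Y=Y_{\tau+1}\cdots Y_c$. If $x=U_c\eta$, then $Y\eta$ is the coordinate vector of the result of projecting $x$ successively on $X_{c-1},\dots,X_\tau$. The length is preserved if and only if $x\in X[\tau,c]$. In the coordinates $\eta$, therefore, $X[\tau,c]$ is the null space of the positive semidefinite matrix $I-Y^{\mathrm T}Y$, and has a basis with elements in $\mathbb K_\nu$. The same holds for $X[c,\tau]$, $c\le\tau\le t$, on taking $Y=Y_\tau^{\mathrm T}\cdots Y_{c+1}^{\mathrm T}$.

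By (3.2), $y_\beta$ spans the orthogonal complement of $X[\beta^--1,c]$ in $X[\beta^-,c]$. Similarly, $z_\alpha$ spans that of $X[c,\alpha^+]$ in $X[c,\alpha^+-1]$. Their coordinate vectors are thus real multiples of vectors over $\mathbb K_\nu$. Since $U_c$ is orthonormal and (4.4) is unaffected by scaling, $\varphi_{\alpha\beta}\in\mathbb K_\nu$.

For the second assertion, extend $\{v_\gamma\mid\gamma\in\mathcal B\}$ to a basis of $\mathbb R^n$ by vectors of $\mathbb F^n$ indexed by a set $\mathcal O$. Let $\Omega$ be the inverse of the Gram matrix of this basis. Then $\mathbb F(\Omega)=\mathbb F(M)$, so $\Omega$ is generic over $\mathbb F$. Call the elements $\Omega_{\alpha\beta}=\Omega_{\beta\alpha}$ with $\alpha\in\mathcal P\setminus\mathcal S$ and $\beta\in\mathcal S\setminus\mathcal P$ *special*. Let $\mathbb E$ be the field generated over $\mathbb F$ by all the other elements. The special elements are algebraically independent over $\mathbb E$.

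We first show that the invariants from proper descendants lie in $\mathbb E$. Let $\pi$ be the projection on the orthogonal complement of $\operatorname{span}\{v_\gamma\mid\gamma\in\mathcal P\}$. By the Schur complement formula, the images under $\pi$ of the basis vectors not indexed by $\mathcal P$ have as Gram matrix the inverse of the corresponding principal submatrix of $\Omega$. That submatrix has no special element. Hence

$$\langle\pi v,\pi v'\rangle\in\mathbb E\qquad\text{for all }v,v'\in\mathbb F^n. \tag{4.5}$$

Consider a divided window contained in $[s,c]$, and let $\mathcal B'$ and $\Gamma'$ correspond to its cut. The bars of $\mathcal P$ are alive throughout this window. Thus $\mathcal P\subseteq\mathcal B'$, and the vectors $y$ and $z$ of this window involve only dual vectors indexed by $\mathcal B'\setminus\mathcal P$. Its invariants are consequently rational functions, with rational coefficients, of the principal submatrix of $\Gamma'$ indexed by $\mathcal B'\setminus\mathcal P$. This submatrix is the inverse of the Gram matrix of the vectors $\pi v_\gamma$, $\gamma\in\mathcal B'\setminus\mathcal P$. By (4.5) the invariants lie in $\mathbb E$. The same argument, with $\mathcal S$ in place of $\mathcal P$, applies to windows contained in $[c,t]$.

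It remains to prove that the invariants of $\nu$ are algebraically independent over $\mathbb E$. We have

$$\Gamma=\Omega_{\mathcal{BB}}-\Omega_{\mathcal{BO}}\Omega_{\mathcal{OO}}^{-1}\Omega_{\mathcal{OB}},$$

so each element of $\Gamma$ differs from the corresponding element of $\Omega$ by a member of $\mathbb E$. The vector $y_\beta$ is formed from dual vectors with indices outside $\mathcal P$, and $z_\alpha$ from dual vectors with indices outside $\mathcal S$. The coefficients in these two combinations, and the squared lengths of $y_\beta$ and $z_\alpha$, therefore lie in $\mathbb E$. Expanding the inner product gives

$$\langle y_\beta,z_\alpha\rangle=\Omega_{\alpha\beta}+e+\sum e_{\alpha'\beta'}\Omega_{\alpha'\beta'},\qquad e,\ e_{\alpha'\beta'}\in\mathbb E. \tag{4.6}$$

Here the sum is over special pairs $(\alpha',\beta')\ne(\alpha,\beta)$ with $(\alpha')^+\le\alpha^+$ and $(\beta')^-\ge\beta^-$.

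By induction on $\alpha^+-\beta^-$, equations (4.6) express every special element in terms of $\mathbb E$ and the inner products on the left. There are as many inner products as special elements, so the inner products are algebraically independent over $\mathbb E$. The numbers (4.4) are their squares multiplied by nonzero members of $\mathbb E$, and are therefore algebraically independent as well. ∎

Lemma 3 does not say that invariants from different branches of the tree are independent. They need not be, but disjoint windows must obtain them from different matrices $Y_t$. This allows the contributions of all windows to be added.

**Theorem 2.** *Let $X$ have a barcode, let its subspaces have bases in $\mathbb F^n$, and let the positive definite matrix $M$ be generic over $\mathbb F$. Then for any $M$-orthonormal bases $U_t$ of the $X_t$, the matrices (4.1) satisfy*

$$\sum_{t=1}^T\operatorname{par}(Y_t)\ge\frac{\kappa(X)}{16}.$$

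**Proof.** Take the tree of Lemma 2. For a window $\nu=[s,t]$, let $r_\nu$ be the sum of the numbers of crossings resolved in $\nu$ and in its descendants. Let $\mathbb I_\nu$ be the field generated over $\mathbb F$ by their invariants. By Lemma 3, $\mathbb I_\nu\subseteq\mathbb K_\nu$. We show by induction that

$$\operatorname{trdeg}(\mathbb K_\nu/\mathbb I_\nu)\le\sum_{\tau=s+1}^t\operatorname{par}(Y_\tau)-r_\nu. \tag{4.7}$$

For a window of length one, $\mathbb I_\nu=\mathbb F$ and $r_\nu=0$, so (4.7) holds.

Otherwise let subscripts 1 and 2 refer to the two halves of $\nu$. Since $\mathbb K_\nu$ is the compositum $\mathbb K_1\mathbb K_2$,

$$\operatorname{trdeg}(\mathbb K_\nu/\mathbb I_1\mathbb I_2)\le\operatorname{trdeg}(\mathbb K_1/\mathbb I_1)+\operatorname{trdeg}(\mathbb K_2/\mathbb I_2).$$

By Lemma 3,

$$\operatorname{trdeg}(\mathbb I_\nu/\mathbb I_1\mathbb I_2)=r_\nu-r_1-r_2.$$

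Transcendence degree is additive in the tower $\mathbb I_1\mathbb I_2\subseteq\mathbb I_\nu\subseteq\mathbb K_\nu$. Subtracting the second relation from the first and using the induction hypothesis gives (4.7).

At the root, the left side of (4.7) is nonnegative and $r_\nu\ge\kappa(X)/16$. ∎

## 5. Optimality of the standard scheme

An admissible matrix contains orthonormal bases of both $V_t$ and $W_t$, for suitable inner products, so Theorem 2 can be applied twice. Let $\mathbb Q(C)$ be the field generated by the elements of $C$. It is countable, so for each $C$ almost every $G$ is generic over it. Similarly, for each $G$ the elements of $L^{-1}C$ are algebraically independent over $\mathbb Q$ for almost every $C$.

**Theorem 3.** *Let an active set sequence be given. Let $\rho$ be the number of rotations made by the standard scheme from $J_0$, and let $Z_1,\dots,Z_T$ define any updating scheme from $J_0$.*

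(a) *If $J_0=L^{-\mathrm T}$ and the elements of $L^{-1}C$ are algebraically independent over $\mathbb Q$, then*

$$\rho\le32\sum_{t=1}^T\operatorname{par}(Z_t). \tag{5.1}$$

(b) *If $C$ and $J_0$ are arbitrary and $G$ is generic over $\mathbb Q(C)$, then*

$$\rho\le32\sum_{t=1}^T\operatorname{par}(Z_t)+\tfrac12n(n-1). \tag{5.2}$$

(c) *If $G$ is generic over $\mathbb Q(C)$ and $J_0$ is $L^{-\mathrm T}$ with its columns in reverse order, then (5.1) holds.*

**Proof.** We begin with (b) and put $\mathbb F=\mathbb Q(C)$. The subspaces $V_t$ and $W_t$ have bases in $\mathbb F^n$, and both $G$ and $G^{-1}$ are generic over $\mathbb F$.

The first $q_t$ columns of $GJ_t$ form a $G^{-1}$-orthonormal basis of $V_t$. The last $n-q_t$ columns of $J_t$ form a $G$-orthonormal basis of $W_t$. In both cases the matrix (4.1) is a submatrix of $J_{t-1}^{\mathrm T}GJ_t=Z_t$. By Theorem 2,

$$\kappa(V)\le16\sum_t\operatorname{par}(Z_t),\qquad \kappa(W)\le16\sum_t\operatorname{par}(Z_t). \tag{5.3}$$

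Lemma 1 now gives (5.2).

In case (c), $W_{-j}$ is spanned by the first $n-j$ columns of the upper triangular matrix $L^{-\mathrm T}$. It is therefore a coordinate subspace, and Theorem 2 applies to $\overline W$. At negative times take the trailing columns of $J_0$ as bases. The additional matrices (4.1) consist of zeros and ones, so (5.3) holds with $\overline W$ in place of $W$. Lemma 1 gives (5.1).

To prove (a), put $B=J_0^{\mathrm T}C$. Orthogonal matrices $Z_t$ define a scheme precisely when, for each $t$, the columns of $(Z_1\cdots Z_t)^{\mathrm T}B$ indexed by $A_t$ vanish below row $q_t$. The rotations of the standard scheme are also computed from these transformed columns of $B$. Thus the validity of (5.1) depends on $G$, $C$ and $J_0$ only through $B$.

Choose a lower triangular matrix $\tilde L$ with positive diagonal whose $\frac12n(n+1)$ elements are algebraically independent over $\mathbb Q(B)$. Let $\Pi$ be the permutation matrix that reverses order, and set

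$$\tilde G=\tilde L\tilde L^{\mathrm T},\qquad \tilde C=\tilde L\Pi B,\qquad \tilde J_0=\tilde L^{-\mathrm T}\Pi.$$

Then $\tilde J_0^{\mathrm T}\tilde C=B$. The field $\mathbb Q(\tilde L,\tilde C)=\mathbb Q(\tilde L,B)$ has transcendence degree $\frac12n(n+1)+mn$, and it is algebraic over $\mathbb Q(\tilde G,\tilde C)$. Hence $\tilde G$ is generic over $\mathbb Q(\tilde C)$, and (c) applies. ∎

The hypotheses on the data do not mention the active set sequence. The sequence may therefore depend on $G$ and $C$, as it does in a run of the dual method.

## 6. Relationship to other updating methods

The Gram–Schmidt procedures of Daniel, Gragg, Kaufman and Stewart [7] keep an orthonormal basis of the active columns only. Applied to $L^{-1}N$, with new columns placed last, they append one vector at an addition and use the rotations of the standard scheme at a drop. By Lemma 1 they make $\kappa(V)$ rotations. If $G$ is generic over $\mathbb Q(C)$, Theorem 2 shows that this is within a factor 16 of the least possible, with no additive term. This holds even though appending a vector is free of charge, the matrix (4.1) being $[\,I\ \ 0\,]$ in that case.

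It is remarked in [12] that a single Householder matrix can replace the sweep at an addition. That variant is not optimal within a constant factor in the number of columns it transforms, even if each reflection is confined to the nonzero components of $d$.

To see this, let $G=I$, and let $n_1,\dots,n_m$ be distinct unit vectors in one two-dimensional subspace, with positive inner products. Consider the sequence

$$\emptyset,\ \{1\},\ \emptyset,\ \{2\},\ \emptyset,\ \dots,\ \{m\}.$$

The dual method produces it when $a=0$, $b_1>0$, $b_{i+1}>b_i/(n_i^{\mathrm T}n_{i+1})$, and the constraints are chosen in order. By (2.3), from the second addition onwards $F_2$ is the plane of the normals. Each later addition costs the standard scheme one rotation.

In the Householder variant, just before the second addition that plane is $\operatorname{span}\{e_1,d\}$ in the coordinates given by $J^{\mathrm T}$, where $e_1$ is the first unit vector. The reflection exchanges the lines spanned by $e_1$ and $d$, so this description of the plane does not change, then or later. If components $2,\dots,n$ of $d$ are nonzero at the second addition, they are nonzero at all later ones. Every such reflection alters all $n$ columns of $J$, where the standard scheme alters two.

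The advantage of the sweep is that, by (2.3), it preserves the order in which directions were released. Powell [15] uses a related property of the same sweep in updating conjugate directions.

## 7. Observations

Some of the zeros that shorten the sweeps can be predicted without numerical tests. Just after constraint $i$ is dropped, $n_i\in F_{q+1}$, where $q$ is the current number of active constraints. At an addition $F_j\subseteq F'_{j+1}$ for $j<n$, and at a drop $F'_j=F_j$ for $j\ge q$. Hence, after $j$ further drops and any number of additions, $n_i\in F_{\min(n,\,q+1+j)}$. A constraint that returns after $j$ other drops therefore needs at most $j$ rotations. We have not analysed the effect of rounding errors on these zeros.

Some hypothesis on the data is needed in Theorem 3. If $G=C=J_0=I$, every sequence can be followed by permuting columns, at cost zero, while $\rho$ is unbounded.

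The additive term in (5.2) cannot be reduced. Take $C=I$ and $J_0=L^{-\mathrm T}$, and add the constraints in the order $n,n-1,\dots,1$. Since $L^{-1}$ is lower triangular, permutations again suffice, for every $G$. The standard scheme makes $\frac12n(n-1)$ rotations, all of them exchanges of columns up to sign. For generic $G$, part (c) shows that reversing the columns of the starting matrix removes the term.

Our cost measures the transformations that carry one admissible matrix to the next. It is not a lower bound on the arithmetic of every possible implementation. It says nothing about the running time of methods that store earlier matrices $J$, recompute columns from the data, or postpone updates and combine them by fast matrix multiplication as in [3].

Finally, we have not determined the best constant in Theorem 3. By the following example it lies between $\frac43$ and 32.

## Appendix: An example

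Let $n=m=3r$, let $G$ be arbitrary, and let $C$ be nonsingular. Call constraints $1,\dots,2r$ the first group and the others the second group. Begin by adding all constraints in order and dropping them in reverse order, using the standard scheme. The flag is then that of the list $(n_1,\dots,n_{3r})$.

A *round* consists of two parts.

(i) Add the second group in the order of the list, and drop it in reverse order of entry.

(ii) Add the first group in the reverse of its order in the list, and drop it in reverse order of entry.

In the standard scheme these drops need no rotations. By (2.3), an addition moves a normal to position $q+1$ of the list and needs one rotation for each normal passed. Part (i) therefore takes $2r^2$ rotations and part (ii) takes $2r^2+r(2r-1)$, a total of $6r^2-r$. At the end of the round the list is as before, with the first group reversed.

Another scheme proceeds as follows. Let $N_2$ hold the normals of the second group. At the start of the round, the last $r$ rows of $J^{\mathrm T}N_2$ form an upper triangular matrix.

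1. Make the first $2r$ rows upper triangular by rotations among the first $2r$ columns of $J$. This takes at most $2r^2-\frac12r(r+1)$ rotations.
2. For $j=1,\dots,r$, annihilate the elements in rows $1,\dots,j$ of column $j$ by rotations with row $2r+j$. This takes at most $\frac12r(r+1)$ rotations. Then move the last $r$ columns of $J$ to the front. The result is admissible throughout part (i).
3. At the start of part (ii), undo step 2. Then triangularize the normals of the first group, in their new order, by at most $r(2r-1)$ rotations among the first $2r$ columns. The result is admissible throughout part (ii).

This scheme ends the round with the same flag as the standard scheme, having made at most $\frac12(9r^2-r)$ rotations. Table A.1 shows the case $r=1$.

Table A.1
Rotations in one round for $r=1$, starting from the list $(1,2,3)$

| Change | List of the standard scheme afterwards | Standard scheme | Other scheme |
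|---|---|---|---|
| add 3 | (3, 1, 2) | 2 | 2 |
| drop 3 | (3, 1, 2) | 0 | 0 |
| add 2 | (2, 3, 1) | 2 | 2 |
| add 1 | (2, 1, 3) | 1 | 0 |
| drop 1, drop 2 | (2, 1, 3) | 0 | 0 |
| Total | | 5 | 4 |

Rounds can be repeated until the initial steps and the additive term in (5.2) are negligible. The resulting sequence repeats active sets and so is not a run of the dual method, but it is covered by Theorem 3. The ratio of the two counts per round is at least $(12r-2)/(9r-1)$, which tends to $\frac43$. Hence no part of Theorem 3 holds with a constant less than $\frac43$.

## References

[1] P. Abramenko and K.S. Brown, *Buildings: Theory and applications* (Springer, New York, 2008).

[2] N. Ailon, "A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy", *Chicago Journal of Theoretical Computer Science* (2013).

[3] J. van den Brand, D. Nanongkai and T. Saranurak, "Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds", in: *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science* (2019) pp. 456–480.

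[4] P. Bürgisser, M. Clausen and M.A. Shokrollahi, *Algebraic complexity theory* (Springer, Berlin, 1997).

[5] G. Carlsson and V. de Silva, "Zigzag persistence", *Foundations of Computational Mathematics* 10 (2010) 367–405.

[6] M. Cosnard and Y. Robert, "Complexity of parallel QR factorization", *Journal of the ACM* 33 (1986) 712–723.

[7] J.W. Daniel, W.B. Gragg, L. Kaufman and G.W. Stewart, "Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization", *Mathematics of Computation* 30 (1976) 772–795.

[8] J. Demmel, L. Grigori, M. Hoemmen and J. Langou, "Communication-optimal parallel and sequential QR and LU factorizations: Theory and practice", arXiv:0806.2159 (2008).

[9] J.D. Esary, F. Proschan and D.W. Walkup, "Association of random variables, with applications", *Annals of Mathematical Statistics* 38 (1967) 1466–1474.

[10] G.S. Frandsen, J.P. Hansen and P.B. Miltersen, "Lower bounds for dynamic algebraic problems", *Information and Computation* 171 (2001) 333–349.

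[11] P.E. Gill, G.H. Golub, W. Murray and M.A. Saunders, "Methods for modifying matrix factorizations", *Mathematics of Computation* 28 (1974) 505–535.

[12] D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs", *Mathematical Programming* 27 (1983) 1–33.

[13] S. Hammarling and C. Lucas, "Updating the QR factorization and the least squares problem", MIMS EPrint 2008.111, University of Manchester (2008).

[14] M. Pătraşcu and E.D. Demaine, "Logarithmic lower bounds in the cell-probe model", *SIAM Journal on Computing* 35 (2006) 932–963.

[15] M.J.D. Powell, "Updating conjugate directions by the BFGS formula", *Mathematical Programming* 38 (1987) 29–46.

[16] T. Schmelzer and M. Stoll, "Goldfarb–Idnani revisited: Invariants, certificates, and the limits of guessing", arXiv:2608.30933 (2026).

[17] D.D. Sleator and R.E. Tarjan, "Amortized efficiency of list update and paging rules", *Communications of the ACM* 28 (1985) 202–208.

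[18] J. Vuillemin, "A unifying look at data structures", *Communications of the ACM* 23 (1980) 229–239.

[19] R. Wilber, "Lower bounds for accessing binary search trees with rotations", *SIAM Journal on Computing* 18 (1989) 56–67.
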